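# Timely Federated Learning with Many Heterogeneous Clients: The Cost of Fixed Thresholds under Exponential Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a federated learning system in which a parameter server (PS) waits until $m$ of $n$ clients are available and then aggregates the first $k$ updates to arrive. The clients belong to finitely many classes with different exponential availability and uplink rates, and share a computation time $c>0$. We ask how much freshness is lost, as $n\to\infty$, by using the same $(m,k)$ in every iteration. With an instantaneous downlink, we show that for every causal policy there is one fixed pair that gives every class at most $3/2+o(1)$ times its average age under that policy. The constant $3/2$ is best possible, even for the age averaged over all clients. With exponential downlink delays, no constant suffices: if all mean delays are at most $\rho c$, the worst-case loss is $\Theta(\rho^{1/3})$.

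## I. Introduction

In federated learning (FL) [1], a parameter server (PS) trains a model by repeatedly sending it to clients and aggregating the updates that they compute from their own data. When the data change quickly, the PS needs a recent update from each client. The age of information [2] measures how well this need is met.

Buyukates and Ulukus [3] propose a scheme with two thresholds, which builds on the earliest $k$ rule for multicast [4]. The PS waits for $m$ available clients and ends the iteration when $k$ of them have responded. For identical clients and an instantaneous downlink, [3] finds the average age and optimizes $(m,k)$ numerically. Reference [5] extends the scheme to hierarchical FL, [6] analyzes the age of identical clients under a fixed reporting deadline, and [7], [8] use age to select clients.

Actual clients are not identical, and this gives the PS a reason to change its thresholds over time. Suppose that most clients are well connected, while a few are rarely available and have slow links. Small thresholds keep the first group fresh but almost always exclude the second. Large thresholds delay everyone. The PS could instead run many short iterations and an occasional long one, much as universal restart strategies mix time scales [9]. Can a single pair $(m,k)$ compete with all such policies?

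The closest results that we know concern a single source. Wegener and Jorswieck [10] show that a constant blocklength can be suboptimal without feedback, and give sufficient conditions for its optimality. References [11], [12] study state-dependent preemption. In our problem, one sequence of decisions must serve clients with arbitrarily different rates.

In this work, we answer the question for exponential delays, a common computation time $c>0$, a fixed finite set of client classes, and large $n$. With an instantaneous downlink, every causal policy is matched within a factor $3/2+o(1)$ by one fixed pair, simultaneously for all classes. We show that $3/2$ is the exact worst case. We then restore the exponential downlink delay, which [3] includes in its model and omits from its analysis. If the mean delays are at most $\rho c$, the worst-case loss becomes $\Theta(\rho^{1/3})$.

The difference has a simple cause. An iteration of length $T$ adds an area of order $T^2$ under the age curve of a fast client. With two random stages, a very slow client succeeds with probability also of order $T^2$, so rare long iterations gain only a constant factor. With three stages, this probability grows like $T^3$.

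## II. System Model

There are $n$ clients in finitely many classes. Class $\ell$ has $n_\ell$ clients, where $n_\ell/n\to f_\ell>0$. The rates, the fractions $f_\ell$, and $c>0$ stay fixed as $n$ grows. Together they form a *population*.

Iteration $i$ begins with a *waiting phase* of length $a_i\ge0$. A class $\ell$ client becomes available after an exponential time with rate $\lambda_\ell$, measured from the start of this phase. When the phase ends, the PS sends the model to the available clients. Each of them computes for time $c$, generates its update, and uploads it in an exponential time with rate $\mu_\ell$. The iteration ends $c+b_i$ after the broadcast, where $b_i\geq 0$, and unfinished updates are discarded. All delays are independent across clients and iterations.

In Section III, the downlink is instantaneous, so the last $b_i$ time units form an *upload window*. In Section IV, an exponential downlink delay with rate $\nu_\ell$ precedes the computation.

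A *causal policy* $\pi$ decides when to end each phase using any past information, including client identities and ages, and any randomization. The *fixed pair* $(m,k)$ ends the waiting phase at the $m$th available client and the iteration at the $k$th update. A *periodic schedule* $\sigma$ repeats a deterministic list $(a_1,b_1),\dots,(a_J,b_J)$. It is *constant* if $J=1$.

As in [3], the age $\Delta_j(t)$ of client $j$ is the time since the generation of its most recently received update, with $\Delta_j(0)=0$. The average age of class $\ell$ is

$$\Delta_\ell^\pi=\limsup_{t\to\infty}\frac{1}{n_\ell t}\sum_{j\in\text{class }\ell}\int_0^t\mathbb E[\Delta_j(s)]\,ds .$$

We write $\bar\Delta^\pi=\sum_\ell (n_\ell/n)\Delta_\ell^\pi$ and define the loss of fixed thresholds as

$$\Gamma_n=\frac{\min_{m,k}\bar\Delta^{m,k}}{\inf_\pi\bar\Delta^\pi}.$$

We use a standard area bound (see, e.g., [13]). If a client delivers $N$ updates in an interval of length $t$, then by the Cauchy–Schwarz inequality,

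$$\text{area under its age curve in that interval}\ \ge\ \frac{t^2}{2(N+1)}. \tag{1}$$

Thus, a class whose clients deliver at most $r$ updates per unit time on average has age at least $1/(2r)$. Also, an iteration of length $T$ contributes an area of at least $T^2/4$ to every client, so $\Delta_\ell^\pi\ge c/4$.

## III. Average Age Analysis

We first relate fixed pairs to constant schedules. We then compare constant schedules with periodic schedules, and periodic schedules with causal policies. Let $F_\ell(a,b)$ denote the age of class $\ell$ under the constant schedule $(a,b)$. It does not depend on $n$.

**Lemma 1.** *The following hold with or without downlink delays. For all $a,b>0$, there are pairs $(m_n,k_n)$ with $\Delta_\ell^{m_n,k_n}\to F_\ell(a,b)$ for every $\ell$. Moreover, $\min_{m,k}\bar\Delta^{m,k}\to\inf_{a,b>0}\sum_\ell f_\ell F_\ell(a,b)$.*

**Proof:** Let $\alpha_\ell(a)=1-e^{-\lambda_\ell a}$, and let $\beta_\ell(b)$ be the probability that the link delays of a class $\ell$ client sum to at most $b$. Suppose that

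$$\frac mn\to\sum_\ell f_\ell\alpha_\ell(a),\qquad \frac kn\to\sum_\ell f_\ell\alpha_\ell(a)\beta_\ell(b). \tag{2}$$

By the law of large numbers, $(a_i,b_i)\to(a,b)$ in probability. Both $n-m$ and $m-k$ are of order $n$. Markov's inequality, applied to the number of delays exceeding a given level, therefore shows that $a_i$ and $b_i$ have exponential tails uniformly in $n$.

Fix a client and an iteration. Let $T$ be the length of the iteration and $I$ the indicator of delivery. Let $U$ be the time from its start to generation, and $V$ the time from delivery to its end. If the age starts at $A$, it ends at $A+T-I(A+U)$, and the area is $AT+T^2/2-I(A+U)V$. Since iterations are i.i.d., the average age is a continuous function of the means of $T,T^2,I,IU,IV,IUV$ wherever $\mathbb E[I]>0$. These means converge to those of the constant schedule, which proves the first claim.

For the second claim, take pairs with bounded average age, and pass to a subsequence along which $m/n$ and $k/n$ converge. The update rate per client is at most $k/(nc)$, so (1) excludes $k/n\to0$. If $m/n\to1$ or $k/m\to1$, the iteration length tends to infinity in probability, which (1) also excludes. Hence, (2) holds for some $a,b>0$. ∎

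Next, consider a client with rates $(\lambda,\mu)$ under a periodic schedule $\sigma$, with indices taken modulo $J$. The time between the generation instants of iterations $i$ and $i+1$ is $L_i=b_i+a_{i+1}+c$. With $P=\sum_iL_i$, define

$$D=\frac{\sum_iL_i^2}{2P},\qquad \theta=\frac{\sum_ia_i}{P},\qquad \phi=\frac{\sum_ib_i}{P},\qquad R=\frac{\sum_ia_ib_i}{P}.$$

We assume $R>0$, as otherwise no update is ever delivered. We also define

$$B(x)=\frac1{e^x-1},\qquad h(x,y)=-\log\big(1-(1-e^{-x})(1-e^{-y})\big).$$

These functions satisfy

$$1+B(h(x,y))=(1+B(x))(1+B(y)). \tag{3}$$

Let $\alpha_i=1-e^{-\lambda a_i}$, $\beta_i=1-e^{-\mu b_i}$, $p_i=\alpha_i\beta_i$, and $q_i=1-p_i$. The steady-state mean age $A_i$ at the $i$th generation instant obeys a recursion like the one in [10]:

$$A_{i+1}=q_iA_i+L_i,\qquad\text{so that}\qquad\sum_ip_iA_i=P. \tag{4}$$

Integrating the mean age between generation instants gives

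$$\Delta^\sigma=D+\frac1P\sum_iA_i\int_0^{L_i}\Big(1-\alpha_i+\alpha_ie^{-\mu\min\{s,b_i\}}\Big)ds . \tag{5}$$

The integral equals $q_iL_i+p_id(b_i)$, where $d(b)=1/\mu-bB(\mu b)\in[0,1/\mu]$ and $d(0)=0$. For a constant schedule with $T=a+c+b$ and success probability $p$, we obtain

$$F(a,b)=T\Big(\frac1p-\frac12\Big)+d(b). \tag{6}$$

For identical clients, this is the large $n$ expression in [3, Corollary 1].

**Lemma 2.** *Let $\eta=\frac1P\sum_ih(\lambda a_i,\mu b_i)$. Then*

$$\Delta^\sigma\ge D+2D\,B(2D\eta), \tag{7}$$

$$\Delta^\sigma\ge D+\frac1\mu+2D\,B(2D\lambda\theta). \tag{8}$$

**Proof:** Let $G=\frac1P\sum_iq_iA_iL_i$, so that $\Delta^\sigma\ge D+G$. By periodicity and (4),

$$\eta=\frac1P\sum_i\log\frac{A_{i+1}}{q_iA_i}=\int_0^1\sum_i\frac{L_i}{P}\,\frac{ds}{q_iA_i+sL_i}\ge\int_0^1\frac{ds}{G+2Ds}=\frac{\log(1+2D/G)}{2D}.$$

Here, we used Jensen's inequality with weights $L_i/P$. Solving for $G$ gives (7).

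The integral in (5) is also at least $(1-\alpha_i)L_i+p_i/\mu$. By (4), the second part contributes exactly $1/\mu$. In the first part, $A_i$ is at least the periodic solution of the recursion with $1-\alpha_i$ in place of $q_i$. Applying the preceding argument to that solution replaces $\eta$ by $\lambda\theta$ and gives (8). ∎

To control $\eta$ for all rates at once, we write $h$ as a concave function of $x$, $y$, and $xy$. For $X,Y,Z>0$, let

$$\Psi(X,Y,Z)=\frac{XY}{Z}\,h\Big(\frac ZY,\frac ZX\Big),\qquad\text{so that}\qquad\Psi(x,y,xy)=h(x,y).$$

**Lemma 3.** *The function $\Psi$ is homogeneous of degree one, concave, and nondecreasing in each argument. For $x,y>0$ and $r\ge1$,*

$$B(x/r)\ge B(x)+(r-1)\,xB(x)(1+B(x)), \tag{9}$$

$$B\big(\Psi(x,y/r,xy)\big)\ge B(h(x,y))+\frac{r-1}{2}B(y). \tag{10}$$

**Proof:** Put $\alpha=1-e^{-x}$, $\beta=1-e^{-y}$, $p=\alpha\beta=1-q$, and $S=e^x+e^y-1=qe^{x+y}$. Then $h=x+y-\log S$, and

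$$h_{xy}=\frac1{qS},\qquad h_{xx}=-\beta h_{xy},\qquad h_{yy}=-\alpha h_{xy}.$$

Let $Q=xh_x+yh_y-h$. The function $SQ=S\log S-xe^x-ye^y$ vanishes on both axes. Its mixed derivative is $1/q$, which is at least $1$ and increases in both variables. Hence $xy\le SQ\le xy/q$, that is,

$$q\,xy\,h_{xy}\le Q\le xy\,h_{xy}. \tag{11}$$

Next, we write $h-xh_x=-\int_0^xs\,h_{xx}(s,y)\,ds$ and substitute $\omega=1-e^{-s}$. Since $s\ge\omega\geq\omega(1-\omega\beta/2)$,

$$h-xh_x\ge\beta(1-\beta)\int_0^\alpha\frac{\omega(1-\omega\beta/2)}{(1-\omega\beta)^2}\,d\omega=\frac{p^2}{2q}B(y). \tag{12}$$

At $(x,y,xy)$, the partial derivatives of $\Psi$ are $(h-yh_y)/x$, $(h-xh_x)/y$, and $Q/(xy)$. They are nonnegative by (11), (12), and symmetry. Homogeneity is immediate, and every point is a positive multiple of some $(x,y,xy)$. Thus, $\Psi$ is nondecreasing.

We have $\Psi=Z\,\psi(Y/Z,X/Z)$ with $\psi(s,t)=st\,h(1/s,1/t)$, so $\Psi$ is concave if $\psi$ is. With $x=1/s$ and $y=1/t$,

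$$\psi_{ss}=\frac{x^3}{y}h_{xx}<0,\qquad\psi_{tt}=\frac{y^3}{x}h_{yy}<0,\qquad\psi_{st}=xy\,h_{xy}-Q .$$

By (11), $\psi_{st}^2\le p^2(xy\,h_{xy})^2\le p\,(xy\,h_{xy})^2=\psi_{ss}\psi_{tt}$. This proves concavity.

Finally, $-B'(x)=B(x)(1+B(x))=1/(4\sinh^2(x/2))$, and $r\sinh(x/(2r))\le\sinh(x/2)$. Therefore

$$-r^{-2}B'(x/r)\ge B(x)(1+B(x)). \tag{13}$$

Multiplying by $x$ and integrating over $r$ gives (9). For (10), note that $\Psi(x,y/r,xy)=h(rx,y)/r$. By (13) and (12),

$$\frac{d}{dr}B\Big(\frac{h(rx,y)}r\Big)\ge\frac q{p^2}\,(h-rx\,h_x)\ge\frac{B(y)}2,$$

where $p,q,h,h_x$ are evaluated at $(rx,y)$. Integrating gives (10). ∎

Theorem 1 gives an explicit constant schedule to replace any periodic one. It does not depend on the client rates.

**Theorem 1.** *Suppose that the downlink is instantaneous. Given a periodic schedule $\sigma$ with $R>0$, set*

$$b=D\max\Big\{1,\frac{10\phi}{1+4\phi}\Big\},\qquad a=3D-c-b. \tag{14}$$

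*Then $a>0$, and $F(a,b)\le\frac32\Delta^\sigma$ for all $\lambda,\mu>0$.*

**Proof:** Choose the time unit so that $D=1$. Since $0<\phi<1$, we have $z:=2-b\in(0,1]$. Let $w=a+c=1+z$, and define

$$r_1=\frac{w}{2(1-\phi)},\qquad r_2=\frac b{2\phi},\qquad r_3=\frac{wb}2,\qquad\epsilon_j=r_j-1 .$$

If $\phi\ge1/6$, direct substitution gives

$$\epsilon_1=\frac{1-2z+2z^2}{5z},\qquad\epsilon_2=2z,\qquad\epsilon_3=\frac{z(1-z)}2, \tag{15}$$

and $\epsilon_1\ge(2\sqrt2-2)/5>1/8\ge\epsilon_3$. If $\phi<1/6$, then

$$z=1,\qquad\epsilon_3=0,\qquad\epsilon_2>2,\qquad\epsilon_1\epsilon_2=\frac{1-2\phi}{2(1-\phi)}>\frac25. \tag{16}$$

In both cases, $r_1\ge r_3\ge1$ and $\epsilon_2\ge2z$.

*Step 1: comparing the schedules.* Let $w_i=a_i+c$. Since $w_{i+1}\ge c$,

$$2P=\sum_iL_i^2\ge\sum_i(w_i^2+b_i^2+2cb_i)=2RP+4c\phi P+\sum_i(w_i-b_i)^2 .$$

The last sum is at least $P^2(1-2\phi)^2/J\ge cP(1-2\phi)^2$. Hence $2R\le2-c(1+4\phi^2)$.

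We also have $w(1+4\phi^2)\ge2$. This is clear for $w=2$, and for $w=(3+2\phi)/(1+4\phi)$ it reduces to $1-6\phi+12\phi^2+8\phi^3\ge0$. Thus $0<R\le1-c/w=a/w$, and in particular $a>0$.

By the Cauchy–Schwarz inequality, $P/J\le2$, so $2\theta=2(1-\phi)-2cJ/P\le w/r_1-c$. Altogether,

$$2\theta\le\frac a{r_1},\qquad2\phi=\frac b{r_2},\qquad2R\le\frac{ab}{r_3}. \tag{17}$$

*Step 2: comparing the ages.* Let

$$x=\lambda a,\quad y=\mu b,\quad u=B(x),\quad v=B(y),\quad g=x(1+u),\quad\delta=\frac1y-v .$$

Then $g\ge1$, $0<\delta\le1/2$, and $1/\mu=b(\delta+v)$. By (6),

$$F(a,b)=\tfrac32+3(u+v+uv)+b\delta .$$

Being concave and homogeneous, $\Psi$ is superadditive. Iterations with $a_ib_i=0$ contribute nothing to $\eta$. Therefore monotonicity, (17), and $r_1\ge r_3$ give

$$2\eta\le\Psi(2\lambda\theta,2\mu\phi,2\lambda\mu R)\le\Psi\Big(\frac x{r_3},\frac y{r_2},\frac{xy}{r_3}\Big).$$

We insert this in (7), apply (10) at $(x/r_3,y)$ with $r=r_2$, and then use (3) and (9). The result is

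$$\Delta^\sigma\ge1+2(u+v+uv)+2M,\qquad M:=\epsilon_3gu(1+v)+\frac{\epsilon_2v}2 .$$

Similarly, (8), (9), and (17) give

$$\Delta^\sigma\ge1+b(\delta+v)+2u+2\epsilon_1gu .$$

Suppose that $F(a,b)>\frac32\Delta^\sigma$. These two bounds then imply, respectively,

$$M<\frac{b\delta}3\le\frac b6,\qquad\qquad\frac{b\delta}3+2\epsilon_1gu<zv+2uv. \tag{18}$$

*Step 3: reaching a contradiction.* Combining the inequalities in (18) with $\epsilon_2\ge2z$ and dividing by $2u$, we get

$$v>g\Big(\epsilon_1+\frac{\epsilon_3(1+v)}2\Big).$$

In particular, $1+v>r_1$. It follows that

$$M\ge\xi gu+\kappa g,\qquad\text{where }\ \xi=\epsilon_3r_1,\quad\kappa=\frac{\epsilon_2}2\Big(\epsilon_1+\frac\xi2\Big).$$

If $\phi<1/6$, then (16) gives $M>1/5>b/6$, contradicting (18).

Now let $\phi\ge1/6$. The function $g+gu=x/(1-e^{-x})^2$ is smallest where $e^x=1+2x$. At that point, $x>6/5$ and its value is $1+x+1/(4x)>7/3$. Together with $g\ge1$, this yields

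$$M\ge\kappa+\tfrac43\min\{\xi,\kappa\}.$$

By (15), $10\xi=1+2z-z^2-2z^3$ and $20\kappa=4-7z+10z^2-z^3-2z^4\ge4-7z+7z^2$. For $z\in(0,1]$, we therefore have

$$60\Big(\frac73\kappa-\frac b6\Big)\ge8-39z+49z^2>0,$$

$$60\Big(\kappa+\frac43\xi-\frac b6\Big)=5z+22z^2-19z^3-6z^4\ge2z^2>0 .$$

The quadratic is positive because its discriminant is $-47$. Thus $M>b/6$, again contradicting (18). ∎

We now show that, for large $n$, causal policies do no better than periodic schedules. We use the following uniform law of large numbers [14, Lemma 2.4]. Let $\omega_1,\omega_2,\dots$ be i.i.d., and let $\chi$ range over a compact set. If $W(\chi,\omega)$ is bounded and, at each $\chi$, continuous with probability one, then $\sup_\chi|\frac1N\sum_{j\le N}W(\chi,\omega_j)-\mathbb EW(\chi,\omega_1)|\to0$ in probability. By boundedness, the convergence also holds in mean.

**Lemma 4.** *Suppose that the downlink is instantaneous and that causal policies $\pi_n$ satisfy $\Delta_\ell^{\pi_n}\to\hat\Delta_\ell\in(0,\infty]$ along a sequence $n\to\infty$. For every $\varepsilon>0$, some periodic schedule with $R>0$ satisfies $\Delta_\ell^\sigma\le\hat\Delta_\ell+\varepsilon$ for all $\ell$.*

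**Proof:** Only classes with $\hat\Delta_\ell<\infty$ matter. Give each client independent Poisson processes with rates $\lambda_\ell$ and $\mu_\ell$. The client becomes available at the first point of the former in a waiting phase. If available, it delivers at the first point of the latter in the upload window. By the strong Markov property, this realizes the model under any causal policy.

Divide time into blocks of length $K$. The *pattern* $\chi$ of a block lists its generation instants $t_i$ and the ends $e_i$ of their upload windows, measured from the start of the block and cut at $K$. For a block with no generation instant, set $t_1=e_1=K$. Since $t_i\le e_i\le t_{i+1}-c$, the patterns form a finite union of compact polytopes.

Let $\omega$ denote the Poisson points of a client in the block. Let $W(\chi,\omega)\le K^2/2$ be the area under its *pattern age*. This is the age obtained by starting the block at age zero, counting only the listed iterations, and declaring the client available in the first of them. The actual area is at least $W$.

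The function $W$ is continuous at $\chi$ unless a Poisson point lies on a phase boundary, so the uniform law applies. Write $\bar W_\ell(\chi)=\mathbb E W(\chi,\omega)$ for class $\ell$ and deterministic $\chi$. For large $n$, the pattern of a block drawn uniformly from a sufficiently long horizon then satisfies $\mathbb E[\bar W_\ell(\chi)]\le K(\hat\Delta_\ell+\varepsilon/3)$. Drawing many independent copies gives a finite list of patterns over which the mean of $\bar W_\ell$ is at most $K(\hat\Delta_\ell+2\varepsilon/3)$, for every $\ell$.

We repeat this list periodically, with two changes. First, we extend the last upload window of each pattern to $K$, which can only lower the age. Second, with $s=K^{1/4}$, we put a prefix of length $3s+2c$ before each pattern. It consists of one iteration $(s,s)$, followed by $s+c$ time units that are added to the front of the first iteration of the pattern. That iteration then has a waiting phase of length at least $s$.

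Call a pattern *good* for a client if the client delivers in the prefix iteration and is available in the next one. In a good pattern, the age exceeds the pattern age by at most $2s+c$ until the first delivery, and does not exceed it afterwards. The time of this delivery, capped at $K$, and the final pattern age are both at most $\sqrt{2W}$. Hence, the area over the pattern and the next prefix is at most $W+O(s\sqrt W+s^2)$.

A pattern fails to be good with probability at most $3e^{-\gamma s}$, where $\gamma$ is the smallest rate. The age at the start of its prefix is independent of this event. It has mean $O(K)$, since earlier prefix iterations succeed independently with probability close to one. Failures therefore add $O(K^2e^{-\gamma s})$ to the expected area.

By Jensen's inequality, the mean area per pattern is at most $K(\hat\Delta_\ell+2\varepsilon/3)+O(K^{3/4})$, where the implied constant depends on neither $K$ nor the list. Choosing $K$ large at the outset proves the lemma. ∎

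**Theorem 2.** *Suppose that the downlink is instantaneous, and let $\varepsilon>0$.*

*(a) For every population, all sufficiently large $n$, and every causal policy $\pi$, there is a fixed pair $(m,k)$ such that*

$$\Delta_\ell^{m,k}\le\Big(\frac32+\varepsilon\Big)\Delta_\ell^\pi\quad\text{for every class }\ell .$$

*In particular, $\limsup_n\Gamma_n\le3/2$.*

*(b) There is a population with three classes for which $\liminf_n\Gamma_n\ge3/2-\varepsilon$.*

**Proof:** If (a) fails, there is a sequence of policies $\pi_n$, with $n\to\infty$, for which no pair works. Along a subsequence, $\Delta_\ell^{\pi_n}\to\hat\Delta_\ell\in[c/4,\infty]$. Lemma 4 and Theorem 1 give $a,b>0$ with $F_\ell(a,b)<(3/2+\varepsilon)\hat\Delta_\ell$ for all $\ell$. The pairs of Lemma 1 then work for large $n$, a contradiction.

For (b), let $K$ be a large integer, let $c=K^{-2}$, and take the following classes.

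| Class | $\lambda_\ell$ | $\mu_\ell$ | $f_\ell$ |
|---|---|---|---|
| 1 | $K^3$ | $K^3$ | $1-K^{-3}-K^{-4}$ |
| 2 | $K^3$ | $K^{-3}$ | $K^{-3}$ |
| 3 | $K^{-2}$ | $K^{-2}$ | $K^{-4}$ |

Let $\sigma$ consist of one iteration $(K,K)$ and $K^3$ iterations $(K^{-2},K^{-1})$. As $K\to\infty$, we have $P\sim K^2$ and $D\to1$. Class 1 has $q_i\le2e^{-K}$ and $A_i=O(K)$, so (4) and (5) give $\Delta_1^\sigma\to1$.

A client that delivers at least once in a period with probability $\bar p$ has age at most $P(1+1/\bar p)$. Here, $\bar p\sim K^{-1}$ for class 2 and $\bar p\sim K^{-2}$ for class 3. Each class thus contributes at most $1+o(1)$, and $\sum_\ell f_\ell\Delta_\ell^\sigma\le3+o(1)$.

Under a constant schedule, the three success probabilities are at most $1$, $K^{-3}b$, and $K^{-4}ab$. By (6) and $T\ge a+b$,

$$\sum_\ell f_\ell F_\ell(a,b)\ge T\Big(f_1-\frac12+\frac1b+\frac1{ab}\Big)\ge(2f_1-1)\Big(1+\frac a2+\frac b2+\frac1a+\frac1b+\frac ab\Big).$$

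The seven numbers $\frac a2,\frac b4,\frac b4,\frac1{2a},\frac1{2a},\frac1b,\frac ab$ have product $2^{-7}$, so their sum is at least $7/2$. Every constant schedule therefore has average age at least $9/2-o(1)$. Lemma 1 completes the proof. ∎

## IV. Average Age with Downlink Delays

We now give class $\ell$ an exponential downlink delay with rate $\nu_\ell$. The loss of fixed thresholds then grows with the range of the delays.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every $\rho\ge2$.*

*(a) Consider a population whose mean delays $1/\lambda_\ell$, $1/\nu_\ell$, $1/\mu_\ell$ are all at most $\rho c$. For all sufficiently large $n$ and every causal policy $\pi$, some fixed pair satisfies $\Delta_\ell^{m,k}\le C\rho^{1/3}\Delta_\ell^\pi$ for every $\ell$.*

*(b) There is such a population, with two classes, for which $\liminf_n\Gamma_n\ge\rho^{1/3}/C$.*

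**Proof:** For (a), we argue as in Theorem 2. It suffices to take policies with $\Delta_\ell^{\pi_n}\to\hat\Delta_\ell$ and find $a,b>0$ with $F_\ell(a,b)<C\rho^{1/3}\hat\Delta_\ell$ for all $\ell$. Let $H=\min_\ell\hat\Delta_\ell\ge c/4$. We may assume $H<\infty$.

Fix a class, and order its mean delays as $s_1\ge s_2\ge s_3$. A client delivers within the first $T$ time units of an iteration only if all three of its delays are at most $T$. For deterministic $T$, this has probability at most $\min\{T/s_1,T^2/(s_1s_2)\}$. By the Glivenko–Cantelli theorem, the fraction of the class meeting this condition obeys the same bound for all $T$ simultaneously, up to an error whose mean vanishes as $n\to\infty$.

Let $T_i$ be the iteration lengths, cut at a horizon $t$. There are at most $t/c+1$ of them, and $\sum_iT_i=t$. By (1), $\sum_iT_i^2$ is at most four times the age area of any client. The update rate per client of the class is therefore at most $\min\{1/s_1,4H/(s_1s_2)\}+o(1)$. Using (1) again,

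$$\hat\Delta_\ell\ge\max\Big\{H,\ \frac{s_1}2,\ \frac{s_1s_2}{8H}\Big\}. \tag{19}$$

Set $\tau=\rho^{1/3}H$ and $(a,b)=(\tau,2\tau)$, so that $T=3\tau+c\le7\tau$. A client delivers if each of its delays is at most $\tau$, so its success probability satisfies $1/p\le\prod_j(1+s_j/\tau)$. Its age is at most the time since the start of the last completed iteration in which it delivered. Thus,

$$F_\ell(a,b)\le T\Big(\frac1p+\frac12\Big)\le11\Big(\tau+3s_1+\frac{3s_1s_2}\tau+\frac{s_1s_2s_3}{\tau^2}\Big).$$

By (19) and $s_3\le\rho c\le4\rho H$, the four terms in parentheses are at most $\hat\Delta_\ell$ times $\rho^{1/3}$, $6$, $24$, and $32\rho^{1/3}$, respectively. This proves (a).

For (b), let $c=1$. Class 1 has all mean delays equal to $1$. Class 2 has all mean delays equal to $\rho$, and $f_2=\rho^{-2}$. Under a constant schedule of length $T$, class 2 succeeds with probability at most $(T/\rho)^3$. By (1),

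$$\sum_\ell f_\ell F_\ell(a,b)\ge\frac{3T}8+\frac{\rho}{2T^2}\ge\frac38\rho^{1/3}.$$

Now repeat one iteration $(\rho,2\rho)$ followed by $\lceil\rho^2\rceil$ iterations $(1,2)$. Both the period $P$ and the sum $\sum_iT_i^2$ over a period are of order $\rho^2$.

Class 1 succeeds in every iteration with probability at least $(1-e^{-1})^3>1/4$. Its mean age during iteration $i$ is at most $T_i+\sum_{j\ge1}(3/4)^{j-1}T_{i-j}$. By the Cauchy–Schwarz inequality, its average age is at most $5\sum_iT_i^2/P=O(1)$.

Class 2 succeeds in each long iteration with probability greater than $1/4$, so its age is at most $5P=O(\rho^2)$. The population average is thus $O(1)$, and Lemma 1 gives (b). ∎

## V. Numerical Results

We illustrate Section III by evaluating (4)–(6) with $c=1$. The periodic schedule has $1000$ iterations $(1,1)$ and one iteration $(300,300)$. This gives $D\approx26.58$ and $\phi\approx0.361$, so (14) prescribes $a\approx39.47$ and $b\approx39.26$.

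| $(\lambda,\mu)$ | Periodic schedule | Constant schedule (14) | Ratio |
|---|---|---|---|
| $(10,10)$ | $26.68$ | $39.96$ | $1.498$ |
| $(10,10^{-3})$ | $2.81\times10^3$ | $2.05\times10^3$ | $0.73$ |
| $(10^{-3},10)$ | $2.78\times10^3$ | $2.02\times10^3$ | $0.73$ |
| $(10^{-3},10^{-3})$ | $5.12\times10^4$ | $5.35\times10^4$ | $1.04$ |

The fast clients come close to the bound of Theorem 1. Clients that are slow in only one stage do better under the constant schedule.

Next, suppose that one client in $2000$ has rates $(10^{-3},10^{-3})$ and the rest have rates $(10,10)$. The periodic schedule has an average age of about $52.3$. By (6), $p\le\min\{1,\lambda\mu ab\}$, and $ab\le T^2/4$, every constant schedule has average age at least $0.4995\,T+2000/T>63.2$. For large $n$, even the best fixed pair is therefore more than $20\%$ worse than this periodic schedule.

## VI. Conclusion

We determined the worst-case cost of keeping $(m,k)$ fixed for many clients in finitely many classes, with exponential delays and a common positive computation time. With an instantaneous downlink, this cost is exactly a factor of $3/2$, and the guarantee holds for all classes at once. With exponential downlink delays and all mean delays at most $\rho c$, it is $\Theta(\rho^{1/3})$. Both lower bounds use small groups of very slow clients and periodic schedules with only two kinds of iterations. The results concern freshness; we have not studied how unequal participation affects the convergence of the learned model.
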